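# Nonparametric identification of latent Markov models with unrestricted heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study panels in which each individual follows her own time-homogeneous Markov chain, observed through one noisy measurement per period. The distribution of initial conditions and transition matrices across individuals is left unspecified. Measurements are independent given the states, with unknown, linearly independent distributions that are common to all individuals. Suppose that a positive fraction of individuals have positive initial and transition probabilities and a nonsingular transition matrix. Then, for any finite number of states, twelve periods identify time-invariant measurement distributions and the law of the latent path, and we give a root-$N$ estimator. Five periods suffice generically. With two states five always suffice, and four do not. Twenty-two periods identify time-varying measurement distributions in all periods but the first and last. Under smoothness and completeness conditions, twelve periods also identify ordinary smooth additive noise when the state is continuous.

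**JEL codes:** C14, C23, C25, J31

**Keywords:** Hidden Markov models, fixed effects, mover–stayer models, misclassification, state dependence, wage dynamics

## 1 Introduction

Observed mobility in a panel reflects three things: permanent differences between people, dependence of the current state on the previous one, and measurement error. Separating them is an old problem in labor economics (Blumen et al., 1955; Heckman, 1981; Poterba and Summers, 1986). Models that contain all three usually rely on a small number of types or on parametric distributions (van de Pol and Langeheine, 1990; Keane and Sauer, 2009).

Bonhomme, Jochmans and Robin (2017; BJR hereafter) estimate measurement distributions nonparametrically in two models. In one, the latent variable is a permanent type. In the other, it follows a Markov chain whose transition probabilities are shared by everyone. Both cases rest on the independence of past and future given the current state. That independence is lost once people differ in how mobile they are, because the past then carries information about the individual's transition matrix.

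In this paper we give every individual her own initial distribution and her own transition matrix, constant over time. These are fixed effects, and their distribution may be discrete or continuous. Measurements are conditionally independent, with linearly independent distributions that do not depend on the fixed effects. We require only that a positive fraction of individuals be *nondegenerate*, meaning that their initial and transition probabilities are positive and their transition matrix is nonsingular.

Our main result is that twelve periods identify time-invariant measurement distributions and the law of the latent path. The number twelve depends neither on the number of states nor on the amount of heterogeneity, and no exceptional parameter values are excluded. Anything that could be learned about heterogeneity and state dependence from error-free data can thus be learned from the noisy data. The associated two-step estimator is root-$N$ consistent and asymptotically normal.

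We complement this result in three ways. First, five periods suffice generically, and with two states five is the exact number that guarantees identification. Second, with twenty-two periods the measurement distributions may change freely over time, and they are identified outside the first and last periods. Third, under smoothness and completeness conditions, the argument extends to a continuous state observed with additive, ordinary smooth noise. We do not claim that twelve and twenty-two are minimal.

Nonparametric identification of a single hidden chain is studied by Allman et al. (2009), Gassiat et al. (2016) and Alexandrovich et al. (2016). Kasahara and Shimotsu (2009), Hu and Shum (2012) and Higgins and Jochmans (2025) combine latent variables with state dependence. These papers recover the entire latent structure under rank or injectivity conditions. That route is closed here, because a finite panel reveals only finitely many moments of the fixed effects. Browning and Carro (2014) study the same heterogeneity as we do, for binary outcomes observed without error. To our knowledge, no earlier result identifies the measurement distributions from a fixed number of periods under such heterogeneity, even with two states.

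Our proof uses three known ideas. The excursions of a Markov chain from a state can be permuted without changing the probability of a path (Diaconis and Freedman, 1980; Chamberlain, 1985). Repeated observations turn squares of individual-level quantities into population moments (Lindsay, 1989; Vandermeulen and Scott, 2019). Components of a three-way array can be detected through $2\times2$ minors (Jiang and Sidiropoulos, 2004). The new step is to combine the states of two competing models in one moment. Permuting the excursions of one model then forces the average of a squared minor in the other model to vanish. A restriction on the population thereby becomes a restriction on almost every nondegenerate individual.

Section 2 sets out the model. Section 3 treats identification and estimation. Section 4 allows for time-varying measurements and higher-order dynamics, and Section 5 considers a wage model with a continuous state. Proofs are in the Appendix.

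## 2 Framework and examples

### 2.1 The model

We observe $Y_1,\dots,Y_T$, with values in an arbitrary measurable space. The latent states $X_1,\dots,X_T$ lie in $\{1,\dots,K\}$, where $K\ge2$. Each individual has an unobserved effect $\alpha=(\mu,Q)$, consisting of a probability vector and a $K\times K$ transition matrix.

**Assumption 1** (Heterogeneous latent chains)**.** *Given $\alpha$, the states form a Markov chain with initial distribution $\mu$ and transition matrix $Q$. Given $\alpha$ and all the states, the outcomes are independent, and $Y_t$ has distribution $F_{tk}$ when $X_t=k$.*

**Assumption 2** (Informative measurements)**.** *For each $t$, the distributions $F_{t1},\dots,F_{tK}$ are linearly independent.*

**Assumption 3** (Some state dependence)**.** *With positive probability, $\alpha$ is nondegenerate: all entries of $\mu$ and $Q$ are positive, and $\det Q\neq0$.*

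The nondegenerate fraction may be arbitrarily small. The rest of the population can include stayers, chains with absorbing states, and serially independent states.

Some state dependence is needed. Suppose that $F_{tk}=F_k$ and that everyone has $Q=\mathbf 1\mu'$, with the entries of $\mu$ bounded away from zero. Let $\bar F$ be the average of the $F_k$. For small $\delta>0$, replacing $F_k$ by $(1-\delta)F_k+\delta\bar F$ and $\mu$ by $(\mu-\delta\mathbf 1/K)/(1-\delta)$ leaves the law of the data unchanged, for every $T$.

Some restriction on time variation is also needed. If $Q$ could vary across both individuals and periods, every law for the latent path would be allowed. BJR let transitions vary over time and hold them fixed across individuals. We do the reverse.

### 2.2 Examples

**Example 1** (Movers and stayers)**.** In the model of Blumen et al. (1955), some workers have $Q=I$ and the others share one transition matrix. Mixed latent Markov models allow for finitely many matrices and add classification error. Assumption 1 covers any number of groups, including a continuum.

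**Example 2** (Dynamic logit with misclassification)**.** Let $K=2$ and
$$\Pr(X_t=2\mid X_{t-1},\dots,X_1,\eta)=\Lambda(\eta+\gamma\mathbf 1\{X_{t-1}=2\}),$$
where $\Lambda$ is the logistic cdf and the joint distribution of $(\eta,X_1)$ is unrestricted. The report $Y_t$ is binary, with unknown error rates. Assumption 2 says that the false positive and false negative rates do not sum to one.

## 3 Two-step estimation

Throughout this section the measurement distributions are time-invariant, so that $F_{tk}=F_k$. We write $\mathbb E_k\varphi=\int\varphi\,dF_k$ and call $(\mathbb E_1\varphi,\dots,\mathbb E_K\varphi)'$ the *mean vector* of $\varphi$.

### 3.1 Identification

By Assumption 2, every vector in $\mathbb R^K$ is the mean vector of a bounded function. In particular, there are *weights* $\omega_k$ whose mean vectors are the unit vectors $e_k$. They satisfy
$$\Pr(X_1=x_1,\dots,X_T=x_T)=\mathbb E\prod_{t=1}^T\omega_{x_t}(Y_t).\tag{3.1}$$
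The problem is to recognize the weights from the law of the data.

Let $D(g)$ be the diagonal matrix with diagonal $g$. If $\varphi_t$ has mean vector $g_t$, then $\mathbb E\prod_t\varphi_t(Y_t)$ equals
$$\langle g_1,\dots,g_T\rangle:=\mathbb E\big[\mu'D(g_1)QD(g_2)\cdots QD(g_T)\mathbf 1\big].$$
Inside a bracket, a state $a$ stands for $e_a$. Brackets of length less than $T$ are padded on the right with $\mathbf 1$.

Call a vector $u$ *regenerative* if
$$\langle S_0,u,S_1,u,S_2,u,S_3\rangle-\langle S_0,u,S_2,u,S_1,u,S_3\rangle=0\tag{3.2}$$
for all strings of vectors $S_0,\dots,S_3$, possibly empty, of total length $T-3$. Each $e_k$ is regenerative. Indeed $D(e_k)=e_ke_k'$, so for each individual the strings $S_1$ and $S_2$ contribute scalar factors, and these commute.

Written in terms of functions of the outcomes, (3.2) is a set of observable moment restrictions in which the fixed effects do not appear. With enough periods, its only solutions are the multiples of the $e_k$.

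We say that the model is *identified* when the following holds. Take any model with at most $K$ states and time-invariant measurement distributions that satisfies Assumptions 1 and 2 and generates the same law for the data. Then it has $K$ states and, up to relabeling, the same $F_1,\dots,F_K$ and the same law for $(X_1,\dots,X_T)$.

**Proposition 1.** *Let Assumptions 1–3 hold, with time-invariant measurement distributions. If $T\ge12$, the model is identified.*

The number of states need not be known. Given two observationally equivalent models that satisfy Assumptions 1–3, one applies the proposition to the one with more states.

To see the idea, let $u$ be regenerative and put $R=QD(u)Q$. In Appendix A.1.2 we combine three twelve-period moments to obtain, for all states $a,b,c,d$,
$$\mathbb E\Big[\mu_aQ_{ba}Q_{bc}Q_{dc}\,\big(R_{ab}R_{cd}-R_{ad}R_{cb}\big)^2\Big]=0.\tag{3.3}$$
The integrand is nonnegative, so different individuals cannot offset one another. Hence $R$ has rank at most one for some nonsingular $Q$, and $u$ has at most one nonzero entry.

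The distribution of $\alpha$ is in general only partially identified. By Proposition 1, its identified set is the same as if the states were observed. Useful features of it are point identified. For example, when the denominator is positive and $j\ne k$,
$$\frac{\langle j,j,k\rangle-\langle j,k,j\rangle}{\langle j,k\rangle}=\mathbb E\big[Q_{jj}-Q_{kj}\mid X_1=j,\,X_2=k\big].$$
This is the average state dependence among those who move from $j$ to $k$.

### 3.2 Short panels

Let $\mathcal P$ be the convex set of laws of $(X_1,\dots,X_5)$ allowed by Assumption 1. Null sets in $\mathcal P$ refer to Lebesgue measure on its affine hull.

**Proposition 2.** *Let Assumptions 1 and 2 hold, with time-invariant measurement distributions.*

*(i) Let $K=2$ and $T\ge5$. The model is identified if $\mathbb E[(\mu_1Q_{12}+\mu_2Q_{21})(\det Q)^2]>0$, and in particular under Assumption 3.*

*(ii) Let $K\ge2$ and $T\ge5$. The model is identified whenever the law of $(X_1,\dots,X_5)$ lies outside a null subset of $\mathcal P$. This subset does not depend on the $F_k$.*

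*(iii) Let $K=2$ and $T=4$. Suppose that $(Q_{12},Q_{21})$ has a positive density on $(0,1)^2$ and that each chain starts in its stationary distribution. Then the model is not identified, even among models that satisfy Assumption 3.*

With two states the solution is explicit. Suppose that the outcomes are real and bounded, with distinct conditional means $m_1$ and $m_2$. Equation (A.2) below gives
$$\mathbb E\big[\psi(Y_1)(Y_2-\theta)(Y_3-Y_4)(Y_5-\theta)\big]=c_\psi(\theta-m_1)(\theta-m_2).$$
Under the condition in (i), the constant $c_\psi$ is nonzero for at least one of $\psi(y)=1$ and $\psi(y)=y$. For binary reports, both error rates are therefore found by solving one quadratic equation.

In Example 2 we have $e^\gamma=\langle1,1,2,2\rangle/\langle1,2,1,2\rangle$, as in Chamberlain (1985). So five periods identify $\gamma$ under unknown, time-invariant misclassification that satisfies Assumption 2. The value $\gamma=0$ is included, because part (i) can be applied to any competing model with $\gamma\ne0$.

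### 3.3 Estimation

Take $K$ as given, and let $\widehat{\mathbb E}$ denote the average over a random sample of size $N$. Choose bounded functions $\Psi=(\psi_1,\dots,\psi_J)'$, with $\psi_1=1$, such that $C=[\mathbb E_1\Psi,\dots,\mathbb E_K\Psi]$ has rank $K$. Such functions exist by Assumption 2.

**Step 1: Weights**

Form $\widehat A=[\widehat A_1,\dots,\widehat A_T]$, where
$$\widehat A_t=\widehat{\mathbb E}\Big[\Psi(Y_t)\Big(\bigotimes_{s\ne t}\Psi(Y_s)\Big)'\Big].$$
Let $\widehat\Pi$ be the orthogonal projector on its first $K$ left singular vectors.

For $w\in\mathbb R^J$, let $\widehat m(w)$ collect the sample counterparts of the left side of (3.2). Here $w'\Psi$ takes the place of $u$, and the strings run over all strings of the functions $\psi_j$.

For $k=1,\dots,K$ in turn, minimize $\|\widehat m(w)\|^2$ over the unit vectors in the range of $\widehat\Pi$ that are at distance at least $N^{-1/4}$ from the earlier solutions and their negatives. Rescale the $K$ solutions so that $\sum_k\widehat w_k=\widehat\Pi(1,0,\dots,0)'$, and set $\widehat\omega_k=\widehat w_k'\Psi$. Each search has dimension $K-1$, whatever the distribution of the fixed effects.

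**Step 2: Averaging**

Estimate the law of the latent path by the sample counterpart of (3.1). Arrange this estimate as a $K\times K^{T-1}$ matrix $\widehat P_t$, with rows indexed by the state in period $t$. With $\widehat\omega=(\widehat\omega_1,\dots,\widehat\omega_K)'$, estimate the mean vector of a function $\varphi$ by
$$\widehat\theta=\sum_{t=1}^T\widehat{\mathbb E}\big[\widehat\tau_t\,\varphi(Y_t)\big],\qquad \widehat\tau_t=\Big(\sum_{s=1}^T\widehat P_s\widehat P_s'\Big)^{-1}\widehat P_t\bigotimes_{s\ne t}\widehat\omega(Y_s).$$
Estimating conditional moments by such weighted averages follows BJR.

**Proposition 3.** *Suppose that the conditions of Proposition 1, 2(i) or 2(ii) hold, that $\Psi$ is as above, and that $\mathbb E_k\varphi^2<\infty$ for all $k$. Then, up to relabeling, $\widehat\theta$ and the estimated law of the latent path are root-$N$ consistent and jointly asymptotically normal.*

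## 4 Extensions

### 4.1 Non-exchangeable measurements

The wages paid to a given skill class can shift over time, and so can reporting errors. We now leave the dependence of $F_{tk}$ on $t$ unrestricted. Restriction (3.2) is then no longer observable, because moving a function to another period changes its mean vector.

**Proposition 4.** *Let $T\ge22$, and let two models that satisfy Assumptions 1–3 generate the same law for the data. Then they have the same number of states. Up to a relabeling in each period, they also have the same $F_{t1},\dots,F_{tK}$ for $2\le t\le T-1$ and the same law for $(X_2,\dots,X_{T-1})$.*

These are the same periods that BJR recover in their regime-switching model.

### 4.2 Higher-order dynamics

Suppose that each individual follows her own time-homogeneous chain of order $r$, and that $F_{tk}=F_k$. Consecutive blocks of $r$ states form a first-order chain on $K^r$ states. Its measurement distributions are the products $F_{k_1}\otimes\dots\otimes F_{k_r}$, which are linearly independent.

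If the block chain satisfies Assumption 3, Proposition 1 identifies these products from $12r$ periods. Their marginals give $F_1,\dots,F_K$, and (3.1) gives the law of the latent path.

## 5 Wage dynamics with a continuous state

Consider the decomposition of log wages into a persistent and a transitory component,
$$Y_t=X_t+\varepsilon_t,\qquad X_t\in\mathbb R.$$
In Gottschalk and Moffitt (1994), $X_t$ is constant. Arellano et al. (2017) let it follow a nonparametric Markov process. Here each worker has her own initial density $\mu$ and her own transition density $Q(\cdot,\cdot)$, so that the fixed effect $\alpha=(\mu,Q)$ is infinite-dimensional. Let $H^n$ denote the $L^2$ Sobolev space of order $n$ on $\mathbb R$.

**Assumption 4** (Continuous state)**.**

1. *The $\varepsilon_t$ are iid with mean zero and independent of $(\alpha,X_1,\dots,X_T)$. Their characteristic function satisfies $|\phi(\theta)|\ge c(1+|\theta|)^{-\beta}$ for some $c,\beta>0$.*
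2. *Given $\alpha$, the states form a time-homogeneous Markov process, with $\mu$ and $Q$ smooth. Every partial derivative of the density $p_\alpha$ of $(X_1,\dots,X_{12})$ has an $L^1$ norm with finite expectation.*
3. *With positive probability, $\mu$ and $Q$ are everywhere positive and, for every $n$, each of the families $\{Q(a,\cdot)\}_{a\in\mathbb R}$ and $\{Q(\cdot,b)\}_{b\in\mathbb R}$ spans a dense subspace of $H^n$.*

Part 1 allows Laplace shocks, for example, but excludes Gaussian ones. Part 3 is the counterpart of Assumption 3.

Parts 2 and 3 hold for Gaussian autoregressions with Gaussian initial conditions, provided that the individual parameters lie in a compact set, variances are bounded away from zero, and persistence is nonzero with positive probability. In that case both families consist of all translates of a function whose Fourier transform has no zeros.

**Proposition 5.** *Let $T\ge12$. Two models that satisfy Assumption 4 and generate the same law for the data have the same distribution of $\varepsilon_t$ and the same law for $(X_1,\dots,X_T)$.*

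## Appendix

### A.1 Proofs

Objects belonging to a competing model carry a tilde. An *axis* is one of the lines $\mathbb Re_k$.

#### A.1.1 Two lemmas

**Lemma 1.** *Fix a period. Let $L$ and $\widetilde L$ map bounded functions to their mean vectors in two models that satisfy Assumption 2, with $K\ge2$. Suppose that $L\omega$ lies on an axis whenever $\widetilde L\omega$ is one of the vectors $e_k$. Then $\widetilde K\ge K$. If $\widetilde K=K$, the measurement distributions agree up to relabeling.*

*Proof.* Both maps are onto. The affine spaces $\Omega_k=\widetilde L^{-1}(e_k)$ are parallel to $\ker\widetilde L$, and together they span all bounded functions. Each $L\Omega_k$ is an affine space contained in a finite union of axes, so it lies in a single axis $\mathbb Re_{\sigma(k)}$. Since $L$ is onto, so is $\sigma$. Thus $\widetilde K\ge K$.

If $\widetilde K=K$, then $\sigma$ is a bijection. The space $L(\ker\widetilde L)$ lies in every axis and is therefore zero. Hence there are constants $c_k$ with $L\varphi=\sum_kc_k(\widetilde L\varphi)_ke_{\sigma(k)}$ for all bounded $\varphi$. This says that $F_{\sigma(k)}=c_k\widetilde F_k$. Comparing total masses gives $c_k=1$. ∎

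Call a model with time-invariant measurements *regular* if:

- **(R1)** every regenerative vector lies on an axis;
- **(R2)** for each $k$, if all the left sides of (3.2) have zero derivative with respect to $u$ at $e_k$ in the direction $v$, the strings being held fixed, then $v\in\mathbb Re_k$.

**Lemma 2.** *Under Assumptions 1 and 2, (R1) implies that the model is identified.*

*Proof.* Let $\widetilde L\omega=e_k$. Represent the vectors in any strings $S_0,\dots,S_3$ by bounded functions, using the true model. The left side of (3.2) at $u=L\omega$ is then a moment of the data. Evaluated in the competing model, this moment is zero, because $e_k$ is regenerative there. So $L\omega$ is regenerative and lies on an axis. Lemma 1 and (3.1) complete the proof. ∎

Property (R2) is needed only for estimation. We verify it alongside (R1).

#### A.1.2 Proof of Proposition 1

For a vector $g$, write $R^g=QD(g)Q$.

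*Property (R1).* Let $u$ be regenerative, put $R=R^u$, and fix states $a,b,c,d$. Consider the bracket of length twelve
$$\langle a,u,S,u,S^*,u,S^{**},u,d\rangle,$$
where $S,S^*,S^{**}$ are the pairs $(b,a)$, $(b,c)$, $(d,c)$ in some order. By (3.2), adjacent pairs can be exchanged, so all orders give the same value. With $W=\mu_aQ_{ba}Q_{bc}Q_{dc}$, three of the orders give
$$\begin{aligned}
\langle a,u,b,a,u,b,c,u,d,c,u,d\rangle&=\mathbb E\big[W\,R_{ab}^2R_{cd}^2\big],\\
\langle a,u,b,c,u,b,a,u,d,c,u,d\rangle&=\mathbb E\big[W\,R_{ab}R_{cb}R_{ad}R_{cd}\big],\\
\langle a,u,d,c,u,b,c,u,b,a,u,d\rangle&=\mathbb E\big[W\,R_{ad}^2R_{cb}^2\big].
\end{aligned}\tag{A.1}$$
Adding the first and third lines and subtracting twice the second gives (3.3).

For nondegenerate $\alpha$ we have $W>0$. By Assumption 3, there is therefore a nondegenerate $\alpha$ for which every $2\times2$ minor of $R$ vanishes. Since its $Q$ is nonsingular, $D(u)$ has rank at most one.

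*Property (R2).* Fix states $a,c,d$ and define
$$\Delta(g,h)=R^g_{cd}R^h_{aa}-R^g_{ca}R^h_{ad}.$$
In (3.2), take $S_1=(a)$, $S_2=(c)$, $S_3=(d)$, and a string $S_0$ that ends in $a$. For each individual, the periods after $S_0$ contribute the factor
$$R^u_{aa}R^u_{ac}R^u_{cd}-R^u_{ac}R^u_{ca}R^u_{ad}=R^u_{ac}\,\Delta(u,u).$$
Use $S_0=(c,g,d,a,h,a)$ and $S_0=(c,g,a,h,d,a)$, which both give twelve periods, and subtract. The result is
$$\mathbb E\big[\mu_cQ_{da}\,\Delta(g,h)\,R^u_{ac}\,\Delta(u,u)\big].$$

Since $\Delta(e_k,e_k)=0$, the derivative of this expression at $u=e_k$ in the direction $v$ is
$$\mathbb E\big[\mu_cQ_{da}Q_{ak}Q_{kc}\,\Delta(g,h)\,\dot\Delta\big],\qquad \dot\Delta=\Delta(e_k,v)+\Delta(v,e_k).$$
Suppose that all such derivatives vanish. Adding the cases $(g,h)=(e_k,v)$ and $(g,h)=(v,e_k)$ gives
$$\mathbb E\big[\mu_cQ_{da}Q_{ak}Q_{kc}\,\dot\Delta^2\big]=0.$$
So some nondegenerate $\alpha$ has $\dot\Delta=0$ for all $a,c,d$. Written out, this is
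$$Q_{ak}Q_{ka}R^v_{cd}=Q_{ck}\big(Q_{ka}R^v_{ad}-Q_{kd}R^v_{aa}\big)+R^v_{ca}Q_{ak}Q_{kd}.$$
Fixing $a$, we obtain $R^v=Qe_ky'+ze_k'Q$ for some vectors $y$ and $z$. Then $D(v)=Q^{-1}R^vQ^{-1}$ vanishes outside row $k$ and column $k$. Hence $v\in\mathbb Re_k$.

The model is regular, and Lemma 2 applies. ∎

#### A.1.3 Proof of Proposition 2

*Part (i).* Put $\lambda=\det Q=1-Q_{12}-Q_{21}$, $u\wedge g=u_1g_2-u_2g_1$, and
$$\Xi=\begin{pmatrix}0&Q_{12}\\-Q_{21}&0\end{pmatrix}.$$
Direct multiplication gives
$$D(u)QD(g)-D(g)QD(u)=(u\wedge g)\,\Xi,\qquad Q\Xi Q=\lambda\Xi,$$
$$D(u)\Xi D(u)=u_1u_2\,\Xi,\qquad Q\Xi\mathbf 1=\lambda\,\Xi\mathbf 1.$$
Consequently, for any vector $f$,
$$\langle f,u,u,g,u\rangle-\langle f,u,g,u,u\rangle=u_1u_2\,(u\wedge g)\;\mathbb E\big[\lambda^2(f_1\mu_1Q_{12}-f_2\mu_2Q_{21})\big].\tag{A.2}$$
The left side is an instance of (3.2), with $S_1$ empty. By hypothesis, the expectation is nonzero for $f=e_1$ or for $f=e_2$. Taking $g=e_2$ and $g=e_1$, the restrictions include nonzero multiples of $u_1^2u_2$ and $u_1u_2^2$. This gives (R1) and (R2).

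*Part (ii).* Let $\mathcal M$ be the linear span of $\mathcal P$. Five-period brackets extend linearly to $\mathcal M$.

Fix $u$ with $u_xu_y\ne0$ for two distinct states $x,y$. Consider the $K$ linear functionals on $\mathcal M$
$$\ell_h=\langle h,u,u,y,u\rangle-\langle h,u,y,u,u\rangle,\qquad h=1,\dots,K.$$
Choose $Q$ so that $\{x,y\}$ is closed, the corresponding $2\times2$ submatrix is positive with determinant $\lambda\ne0$, and every other state leads to $x$. Let $p_h$ be the law of this chain started at $h$.

Then $\ell_h(p_j)=0$ for $j\ne h$. By the identities in part (i), $\ell_h(p_h)$ equals $u_x^2u_y$ times $\lambda^2Q_{xy}$ if $h=x$, times $-\lambda^2Q_{yx}$ if $h=y$, and times $\lambda Q_{xy}$ otherwise. The $\ell_h$ are therefore linearly independent. Thus, for each $u$ off the axes, the elements of $\mathcal M$ for which $u$ is regenerative form a subspace of codimension at least $K$.

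The unit vectors $u$ form a set of dimension $K-1$. A semialgebraic set has dimension at most that of its base plus that of its largest fiber, and projection does not increase dimension (Bochnak et al., 1998). So (R1) fails only on a semialgebraic cone of dimension less than $\dim\mathcal M$.

For (R2), it suffices to consider unit vectors $v$ with $v_k=0$. Choose $y$ with $v_y\ne0$ and take $x=k$. The derivative of $u_x^2u_y$ at $e_k$ in the direction $v$ is $v_y$, so the derivatives of the $\ell_h$ are again linearly independent. The same count applies.

The exceptional cones meet the hyperplane of total mass one in a null set. Outside this set the model is regular.

*Part (iii).* Let $\mathcal S$ be the linear space of signed measures on $\{1,2\}^4$ that are invariant under time reversal and have equal marginals on periods $1,2,3$ and on periods $2,3,4$.

Reversal invariance leaves ten dimensions. Equality of the marginals then says that the first marginal gives equal mass to $112$ and $211$, and equal mass to $122$ and $221$. These two conditions are independent, since the path $2112$ enters only the first and $1221$ only the second. So $\dim\mathcal S=8$.

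The law of every stationary two-state chain lies in $\mathcal S$. Write $a=Q_{12}$ and $b=Q_{21}$. After multiplication by $a+b$, the probabilities of $1111$ and $2222$ are $b(1-a)^3$ and $a(1-b)^3$. Those of $1112$, $1122$, $1222$, $1121$, $1221$ and $1212$ are $ab$ times
$$(1-a)^2,\quad(1-a)(1-b),\quad(1-b)^2,\quad(1-a)b,\quad(1-b)b,\quad ab.$$
These six polynomials span all polynomials of degree at most two. The first two expressions are linearly independent modulo $ab$. Hence the stationary chains span $\mathcal S$.

The population law $p$ lies in the relative interior of their convex hull. Otherwise a nonconstant supporting affine functional would vanish for almost all $(a,b)$, and so for all $(a,b)$, contradicting the spanning property.

Let $G$ be the symmetric stochastic $2\times2$ matrix with small off-diagonal entry $\delta>0$. Put
$$\widetilde F_k=\sum_jG_{kj}F_j,\qquad \widetilde p=(G^{-1})^{\otimes4}p.$$
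This pair generates the same law for the data, and the $\widetilde F_k$ are linearly independent and differ from the $F_j$. The measure $\widetilde p$ belongs to $\mathcal S$, has mass one, and tends to $p$ as $\delta\to0$.

For small $\delta$, the measure $2\widetilde p-p$ is therefore a mixture of stationary chains. Then $\widetilde p=\frac12(2\widetilde p-p)+\frac12p$ is a mixture that satisfies Assumption 3. ∎

#### A.1.4 Proof of Proposition 4

Take four disjoint blocks of five consecutive periods, in any order. Denote two of them by $\{s,\dots,s+4\}$ and $\{r,\dots,r+4\}$. We first verify the hypothesis of Lemma 1 in periods $s+1$ and $s+3$.

*A restriction from the competing model.* Fix states $k,l$ of the competing model. Let $\omega_1,\dots,\omega_4$ be any bounded functions whose mean vectors in that model, in periods $s+1$, $s+3$, $r+1$, $r+3$, are $e_k,e_l,e_k,e_l$. Let $u_1,\dots,u_4$ be their mean vectors in the true model. These are nonzero, because every competing state has positive probability in every period.

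Fix a true state $a$, and choose $\varphi$ with true mean vector $e_a$ in period $s+2$. Choose $\varphi^\circ$ so that, in the competing model, its mean vector in period $r+2$ equals that of $\varphi$ in period $s+2$. Let $g_a$ be the true mean vector of $\varphi^\circ$ in period $r+2$. Define
$$Z=\omega_1(Y_{s+1})\,\omega_2(Y_{s+3})\,\omega_3(Y_{r+1})\,\omega_4(Y_{r+3})\,\big[\varphi(Y_{s+2})-\varphi^\circ(Y_{r+2})\big].$$
For a time-homogeneous chain, the law of a state preceded by $k$ and followed by $l$ depends neither on the date nor on the rest of the path. Computing in the competing model, we obtain $\mathbb E[ZV]=0$ for every bounded function $V$ of the other $T-6$ outcomes.

*Squaring in the true model.* Let $V_1$ be the product of the true weights for states $h,i,h^\circ,i^\circ$ in periods $s,s+4,r,r+4$. Put
$$B(g)=\big[QD(u_1)QD(g)QD(u_2)Q\big]_{hi},\qquad B^\circ(g)=\big[QD(u_3)QD(g)QD(u_4)Q\big]_{h^\circ i^\circ},$$
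$$f(Q)=B(e_a)B^\circ(\mathbf 1)-B(\mathbf 1)B^\circ(g_a).$$

The variable $ZV_1$ is a difference of two products of functions of single outcomes. Let $V_2$ be the same expression in the two remaining blocks, with each function replaced by one that has the same true mean vector in its new period. Assumption 2 makes this possible.

All four blocks now begin and end in fixed true states. The Markov property gives
$$0=\mathbb E[ZV_1V_2]=\mathbb E\big[W f(Q)^2\big].$$
Here $W$ is the product of an entry of some $\mu'Q^n$, for reaching the earliest block, and three entries of positive powers of $Q$, for linking the blocks. It is nonnegative, and it is positive for nondegenerate $\alpha$. Hence some positive nonsingular $Q$ satisfies $f(Q)=0$ for all $a,h,i,h^\circ,i^\circ$.

Cancel the four outer factors $Q$, which are invertible. For any $x_j$ in the support of $u_j$, $j=1,\dots,4$, we get
$$\frac{Q_{x_1a}Q_{ax_2}}{(Q^2)_{x_1x_2}}=\frac{[QD(g_a)Q]_{x_3x_4}}{(Q^2)_{x_3x_4}}\qquad\text{for all }a.$$
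The right side does not depend on $x_1$ or $x_2$. Two possible values of $x_1$ would give two proportional rows of $Q$, and two values of $x_2$ would give two proportional columns. So $u_1$ and $u_2$ lie on axes.

*Covering the periods.* Let $T=22$ and $s=5j+q$, with $0\le j\le3$ and $1\le q\le3$. There is room for $j$ blocks before $\{s,\dots,s+4\}$ and for $3-j$ blocks after it. As $j$ and $q$ vary, $s+1$ and $s+3$ cover $2,\dots,21$. For larger $T$, apply this to each run of 22 periods.

Lemma 1 gives $\widetilde K\ge K$, and exchanging the two models gives equality. The lemma then identifies the measurement distributions in periods $2,\dots,T-1$. Equation (3.1), with period-specific weights for these periods, gives the law of the corresponding states. ∎

#### A.1.5 Proof of Proposition 5

Let $\mathcal W$ denote the smooth functions, on any Euclidean space, that are integrable together with all their derivatives. Their Fourier transforms $\widehat f(\theta)=\int e^{i\theta'x}f(x)\,dx$ decrease faster than any power. Fixing some coordinates of a function in $\mathcal W$ gives another function in $\mathcal W$.

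Put $\rho=\phi/\widetilde\phi$. Both $\rho$ and $1/\rho$ grow at most polynomially. For $f\in\mathcal W$ on the line, define
$$u(f)=\frac1{2\pi}\int\widehat f(\theta)\rho(\theta)\,d\theta.$$
For large enough $n$, $|u(f)|$ is bounded by a constant times $\sum_{j\le n}\|f^{(j)}\|_{L^1}$. Thus $u$ is a nonzero tempered distribution, and $(f,g)\mapsto u(fg)$ extends continuously to $H^n\times H^n$.

*A moment that combines the two models.* Let $I=\{2,5,8,11\}$, and let $z$ collect the other eight coordinates. Define
$$M_\alpha(z)=\frac1{(2\pi)^{12}}\int\widehat p_\alpha(\theta)\prod_{t\in I}\rho(\theta_t)\prod_{t\notin I}e^{-i\theta_tz_t}\,d\theta,\qquad M=\mathbb EM_\alpha.$$
By part 2 of Assumption 4, these functions are continuous and the expectation can be taken under the integral.

Let $p=\mathbb Ep_\alpha$, and let $q$ be the corresponding density in the competing model. Equality of the observed laws gives
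$$\widehat p(\theta)\prod_{t\in I}\rho(\theta_t)=\widehat q(\theta)\prod_{t\notin I}\rho(\theta_t)^{-1}.$$
So $M$ is obtained from $q$ by setting the coordinates in $I$ to zero and applying the Fourier multiplier $1/\rho$ in each remaining coordinate.

With the coordinates in $I$ set to zero, every time-homogeneous Markov density is invariant under permutations of the pairs $(z_3,z_4)$, $(z_6,z_7)$ and $(z_9,z_{10})$. The same is then true of $q$. Since the multiplier is the same in every coordinate, it is true of $M$.

*Squaring.* Let $R_{ab}=u\big(Q(a,\cdot)Q(\cdot,b)\big)$ when the argument lies in $\mathcal W$, and $R_{ab}=0$ otherwise. For fixed $z$, the density $p_\alpha$ factors over the four coordinates in $I$. Unless it is identically zero, each factor lies in $\mathcal W$. In either case,
$$M_\alpha(z)=\mu(z_1)R_{z_1z_3}\,Q(z_3,z_4)R_{z_4z_6}\,Q(z_6,z_7)R_{z_7z_9}\,Q(z_9,z_{10})R_{z_{10}z_{12}}.$$
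The three arrangements in (A.1) therefore give (3.3) for all real $a,b,c,d$.

The integrand in (3.3) is a linear combination of three values of $M_\alpha$, so it is continuous in $(a,b,c,d)$. Using rational points first, we find an $\alpha$ satisfying part 3 of Assumption 4 for which all $2\times2$ minors of $R$ vanish. By multilinearity and density,
$$u(f_1g_1)\,u(f_2g_2)=u(f_1g_2)\,u(f_2g_1)\qquad\text{for all }f_1,f_2,g_1,g_2\in C_c^\infty(\mathbb R).\tag{A.3}$$

*The distribution $u$ is a point mass.* Suppose that its support contains two points. Choose $f_1,f_2$ with disjoint supports and $u(f_j)\ne0$. Choose $g_j$ equal to one on the support of $f_j$ and zero on the other support. This contradicts (A.3).

So $u$ is supported at one point $x_0$, and it is a finite combination of derivatives of the point mass at $x_0$. Suppose that the highest order is $j\ge1$, and let $\chi\in C_c^\infty$ equal one near $x_0$. Take $f_1=g_2=(x-x_0)^j\chi$ and $f_2=g_1=\chi$. The left side of (A.3) is then nonzero and the right side is zero. Hence $j=0$.

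It follows that $\rho(\theta)=c\,e^{-i\theta x_0}$, and $\rho(0)=1$ gives $c=1$. Both noise distributions have mean zero, so $x_0=0$ and $\phi=\widetilde\phi$. Since $\phi$ has no zeros, deconvolution gives the law of the latent path. ∎

### A.2 Asymptotic theory

We prove Proposition 3. In each of its cases the model is regular, by Appendices A.1.2 and A.1.3. Let $\Gamma=\mathbb E\bigotimes_t\Psi(Y_t)$. Its sample counterpart $\widehat\Gamma$ is root-$N$ asymptotically normal. Symbols without hats denote population values.

**Projection.** We first show that $[P_1,\dots,P_T]$ has rank $K$. Suppose that $v'P_t=0$ for all $t$. Then every bracket containing $v$ vanishes, so $e_k+\delta v$ is regenerative for all $k$ and $\delta$. By (R1), $v$ lies on every axis. Thus $v=0$.

Now $A_t=CP_t(C^{\otimes(T-1)})'$. It follows that $A$ has rank $K$ and the same column space as $C$, which we call $\mathcal V$. Therefore $\widehat\Pi$ is a smooth function of $\widehat\Gamma$ near $\Gamma$, and $\Pi$ projects on $\mathcal V$.

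**Weights.** The map $w\mapsto C'w$ is an isomorphism from $\mathcal V$ to $\mathbb R^K$. The mean vectors of the $\psi_j$ span $\mathbb R^K$, so the components of $m(w)$ span the restrictions (3.2) at $u=C'w$.

By (R1), the zero set $\mathcal Z$ of $m$ on the unit sphere of $\mathcal V$ consists of $K$ antipodal pairs. By (R2), the derivative of $m$ along the sphere is injective at each zero. Compactness then gives $c>0$ such that, on this sphere,
$$\|m(w)\|\ge c\operatorname{dist}(w,\mathcal Z).\tag{A.4}$$

Both $\widehat\Pi-\Pi$ and $\sup_{\|w\|=1}\|\widehat m(w)-m(w)\|$ are $O_p(N^{-1/2})$. Suppose that the first $k-1$ solutions are within $O_p(N^{-1/2})$ of distinct pairs in $\mathcal Z$. With probability tending to one, the normalized projection of an unused zero is feasible at stage $k$. The minimized norm is then $O_p(N^{-1/2})$.

By (A.4), the $k$th solution is within $O_p(N^{-1/2})$ of $\mathcal Z$. The separation $N^{-1/4}$ forces it to be near a new pair, where the constraint is slack. By induction, this holds at all $K$ stages.

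Near a zero $w^\circ$, parametrize the candidates as $\widehat\Pi(w^\circ+z)/\|\widehat\Pi(w^\circ+z)\|$, with $z\in\mathcal V$ orthogonal to $w^\circ$. The criterion is smooth in $(z,\widehat\Gamma)$. By (R2), its Hessian in $z$ is positive definite at $(0,\Gamma)$. The implicit function theorem shows that, with probability tending to one, the solution is a smooth function of $\widehat\Gamma$.

The final rescaling is also smooth. Because $\psi_1=1$, we have $C'\Pi(1,0,\dots,0)'=\mathbf 1$. After relabeling, the rescaled population solutions therefore satisfy $C'w_k=e_k$.

**Feasible estimator.** The population weights thus satisfy (3.1). If $\theta$ is the mean vector of $\varphi$, then
$$\mathbb E\Big[\varphi(Y_t)\bigotimes_{s\ne t}\omega(Y_s)\Big]=P_t'\theta,$$
and so $\sum_t\mathbb E[\tau_t\varphi(Y_t)]=\theta$.

With probability tending to one, both estimators are smooth functions of $\widehat\Gamma$ and of the averages $\widehat{\mathbb E}[\varphi(Y_t)\bigotimes_{s\ne t}\Psi(Y_s)]$. All the underlying variables have finite variance. The central limit theorem and the delta method complete the proof. ∎

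## References

Alexandrovich, G., H. Holzmann, and A. Leister (2016). Nonparametric identification and maximum likelihood estimation for hidden Markov models. *Biometrika 103*, 423–434.

Allman, E. S., C. Matias, and J. A. Rhodes (2009). Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics 37*, 3099–3132.

Arellano, M., R. Blundell, and S. Bonhomme (2017). Earnings and consumption dynamics: A nonlinear panel data framework. *Econometrica 85*, 693–734.

Blumen, I., M. Kogan, and P. J. McCarthy (1955). *The Industrial Mobility of Labor as a Probability Process*. Cornell University.

Bochnak, J., M. Coste, and M.-F. Roy (1998). *Real Algebraic Geometry*. Springer.

Bonhomme, S., K. Jochmans, and J.-M. Robin (2017). Nonparametric estimation of non-exchangeable latent-variable models. *Journal of Econometrics 201*, 237–248.

Browning, M. and J. M. Carro (2014). Dynamic binary outcome models with maximal heterogeneity. *Journal of Econometrics 178*, 805–823.

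Chamberlain, G. (1985). Heterogeneity, omitted variable bias, and duration dependence. In J. J. Heckman and B. Singer (Eds.), *Longitudinal Analysis of Labor Market Data*. Cambridge University Press.

Diaconis, P. and D. Freedman (1980). De Finetti's theorem for Markov chains. *Annals of Probability 8*, 115–130.

Gassiat, E., A. Cleynen, and S. Robin (2016). Inference in finite state space non parametric hidden Markov models and applications. *Statistics and Computing 26*, 61–71.

Gottschalk, P. and R. Moffitt (1994). The growth of earnings instability in the U.S. labor market. *Brookings Papers on Economic Activity 25*, 217–272.

Heckman, J. J. (1981). Heterogeneity and state dependence. In S. Rosen (Ed.), *Studies in Labor Markets*. University of Chicago Press.

Higgins, A. and K. Jochmans (2025). Learning Markov processes with latent variables. *Econometric Theory*, published online.

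Hu, Y. and M. Shum (2012). Nonparametric identification of dynamic models with unobserved state variables. *Journal of Econometrics 171*, 32–44.

Jiang, T. and N. D. Sidiropoulos (2004). Kruskal's permutation lemma and the identification of CANDECOMP/PARAFAC and bilinear models with constant modulus constraints. *IEEE Transactions on Signal Processing 52*, 2625–2636.

Kasahara, H. and K. Shimotsu (2009). Nonparametric identification of finite mixture models of dynamic discrete choices. *Econometrica 77*, 135–175.

Keane, M. P. and R. M. Sauer (2009). Classification error in dynamic discrete choice models: Implications for female labor supply behavior. *Econometrica 77*, 975–991.

Lindsay, B. G. (1989). Moment matrices: Applications in mixtures. *Annals of Statistics 17*, 722–740.

Poterba, J. M. and L. H. Summers (1986). Reporting errors and labor market dynamics. *Econometrica 54*, 1319–1338.

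van de Pol, F. and R. Langeheine (1990). Mixed Markov latent class models. *Sociological Methodology 20*, 213–247.

Vandermeulen, R. A. and C. D. Scott (2019). An operator theoretic approach to nonparametric mixture models. *Annals of Statistics 47*, 2704–2733.
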